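# ON THE LIMITS OF SEQUENTIAL RANDOM DISTORTION TESTING WITH LOST SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential random distortion testing (SeqRDT) decides whether the empirical mean of a non-stationary signal, observed in Gaussian noise, stays within a tolerance of a nominal value. Its error probabilities can be made arbitrarily small with no model for the signal and no bound on its amplitude. We determine how far this guarantee extends when sample $n$ is lost independently, with a known non-increasing probability $p_n$, and the receiver knows which samples are missing. For signals whose empirical mean converges to a limit off the tolerance boundary, tests with vanishing errors exist if and only if
$$\sum_n \frac{\log^3(e/p_n)}{n^2p_n}=\infty .$$
For $p_n=(\log n)^\gamma/n$ this means $\gamma\le 4$, whereas SeqRDT run on the received samples fails for every $\gamma>0$. We also give the exact criterion for every prescribed monotone rate of convergence. The cube comes from an interpolation result: a missing increment of a bounded sequence can be recovered from its neighbours within distance $w$ with mean-square error of order $1/\log^3 w$, averaged over positions. This order is optimal, and linear interpolation cannot do better than $1/\log^2 w$.

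**Index Terms**— Random distortion testing, sequential tests, missing data, lower bounds, nonlinear interpolation

## 1. INTRODUCTION

A sequential test collects observations until it can choose between two hypotheses with enough confidence. Wald's test [1] requires the distribution of the data under each hypothesis. Random distortion testing [2] requires only the distribution of the noise. Khanduri, Pastor, Sharma and Varshney [3] gave it a sequential form, SeqRDT, whose hypotheses constrain only the empirical mean of the signal. Under an asymptotic condition on this mean, their Theorem 4.2 states that SeqRDT stops almost surely and that its errors vanish as its initial buffer grows. Later work added error bounds [4] and a truncated test [5].

These results assume that every sample arrives. In their model, however, large samples are allowed as long as they cancel, and the loss of one sample undoes the cancellation. We ask how much loss the guarantee of [3] can survive when any test may be used.

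The closest earlier work concerns random subsequences. Buck and Pollard [6] deleted each term of a Cesàro summable sequence $(x_n)$ with probability $1/2$. For the remaining terms to be almost surely summable, they showed that $\sum x_n^2/n^2<\infty$ is sufficient and $\sum_{n\le N}x_n^2=o(N^2)$ is necessary; see also [7]. These results concern the plain average. For stationary processes, Kolmogorov's criterion [8] decides whether a missing value can be recovered linearly from all the others, a property studied more recently as linear rigidity [9, 10]. For arbitrary bounded sequences, selective prediction [11, 12] exploits the fact that local averages cannot fluctuate at every scale, and [12] proves a matching lower bound with a random binary tree. We borrow both the multiscale principle and the use of a tree. That nonlinear estimators can beat linear ones on worst-case, randomly sampled data was observed in [13].

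We give a necessary and sufficient condition that covers all tests. Sufficiency rests on an interpolator built from local maxima, whose error is smaller than that of every linear interpolator by an unbounded factor. Necessity rests on a random signal that hides a change of mean in the lost samples, although it is independent of the losses. To our knowledge, both the criterion and the interpolation rate are new. All proofs are given in the Appendix.

## 2. NOTATIONS

The empirical mean of a sequence $U$ is $\langle U\rangle_N=N^{-1}\sum_{n=1}^N U_n$. We write $x^+$ and $x^-$ for the positive and negative parts of $x$, and $d_{TV}$ for the total variation distance between laws. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Intervals of indices consist of integers. An interval is *dyadic* if it has the form $(i2^j,(i+1)2^j]$, and we set $\mathcal B_k=(2^k,2^{k+1}]$.

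We use two standard inequalities. Let $(G_i)$ be countably many independent variables with density $\phi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. For any constants $h_i$,
$$d_{TV}\big((G_i),(G_i+h_i)\big)\le\frac\pi2\Big(\sum_i h_i^2\Big)^{1/2}.\tag{1}$$
Indeed, $\|\sqrt{\phi(\cdot-h)}-\sqrt\phi\|_2\le|h|\,\|(\sqrt\phi)'\|_2=\pi|h|/2$. This Hellinger distance dominates $d_{TV}$, and its square is subadditive over products (compare [14]).

Second, Burkholder's square function inequality [15], followed by Minkowski's inequality, gives for martingale differences $W_j$
$$\Big\|\sum_j W_j\Big\|_6\le C\Big(\sum_j\|W_j\|_6^2\Big)^{1/2}.\tag{2}$$

## 3. MATHEMATICAL FORMULATION AND ANALYSIS

Let $Y_n=\Xi_n+X_n$, where $\Xi$ is a real random process and the $X_n$ are iid $\mathcal N(0,1)$. Given $\xi_0\in\mathbb R$, $\tau>0$ and $N_0\ge1$, the hypotheses are
$$\begin{aligned}\mathcal H_0&:\ |\langle\Xi\rangle_N-\xi_0|\le\tau\ \text{ for all }N\ge N_0\ \text{(a.s.)},\\ \mathcal H_1&:\ |\langle\Xi\rangle_N-\xi_0|>\tau\ \text{ for all }N\ge N_0\ \text{(a.s.)}.\end{aligned}$$

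The loss indicators $Z_n\in\{0,1\}$ are independent of each other and of $(\Xi,X)$, with $\mathbb P[Z_n=1]=p_n$. The receiver observes $\tilde Y_n=Y_n$ if $Z_n=0$, and an erasure symbol otherwise. Throughout, $(p_n)$ is a known non-increasing sequence in $(0,1)$, and $(\epsilon_n)$ is a known non-increasing sequence in $(0,1]$.

As in [3, 4], the empirical mean must keep away from the tolerance boundary in the limit. We treat two forms of this requirement.

**Assumption 3.1 (convergence).** There is a real random variable $\Xi_\infty$ such that, almost surely, $|\Xi_\infty-\xi_0|\ne\tau$ and $\langle\Xi\rangle_N-\Xi_\infty=o(\epsilon_N)$.

**Assumption 3.2 (separation).** There are $\tau^-<\tau<\tau^+$ such that, almost surely, $\limsup|\langle\Xi\rangle_N-\xi_0|\le\tau^-$ under $\mathcal H_0$ and $\liminf|\langle\Xi\rangle_N-\xi_0|\ge\tau^+$ under $\mathcal H_1$.

**Remark 1.** With $\epsilon_n\equiv1$, Assumption 3.1 imposes no rate. Neither assumption bounds the amplitude of the signal. For bounded signals losses are harmless, since $N^{-1}\sum_{n\le N}(1-Z_n)Y_n/(1-p_n)-\langle Y\rangle_N\to0$ by Kolmogorov's strong law.

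We first study a single missing sample. Let $w=2^J$ for an integer $J\ge1$, and let $y_t=u_t-u_{t-1}$ be the increments of a sequence $u$. An *interpolator* is a measurable function $g$ of $(y_{t+s})_{0<|s|<w}$, the same for every $t$. Its value at position $t$ is written $g_t$, and its risk is
$$\rho(g)=\sup_{u:\mathbb Z\to[0,1]}\ \limsup_{N\to\infty}\frac1N\sum_{t=1}^N(y_t-g_t)^2 .$$

To construct one, set for $0\le j\le J$
$$R_j(t)=\max_{0\le s<2^j}u_{t+s},\qquad L_j(t)=R_j(t-2^j),\qquad \Gamma_j=R_j-L_j .$$
Given $r>0$, let $\kappa=12r/J$, and let $\psi(x)=\max(-\kappa,\min(\kappa,x))$ be Huber's clipping function [16]. Define
$$A^+=\sum_{j=0}^{J-1}\psi(R_{j+1}-R_j),\qquad A^-=\sum_{j=0}^{J-1}\psi(L_{j+1}-L_j),$$
$$\Psi_t(x)=\sum_{j=0}^{J-1}\psi\big(\Gamma_j(t)-y_t+x\big)-A^+(t)+A^-(t),$$
$$g_t=\text{the smallest minimizer of }|\Psi_t|\text{ on }[-r,r].\tag{3}$$
This is an interpolator, because $\Psi_t$ depends only on the quantities $R_j(t)-u_t$ and $L_j(t)-u_{t-1}$, which do not involve $y_t$.

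Call a string $y_1,\dots,y_N$ *$(w,r)$-bounded* if every sum of at most $3w$ consecutive terms has absolute value at most $r$.

**Proposition 3.3.**

*(i) For every $(w,r)$-bounded string, the interpolator (3) satisfies*
$$\sum_{t=w}^{N-w}(y_t-g_t)^2\le \frac{CNr^2}{J^3}.$$
*In particular, with $r=1$ it has $\rho(g)\le CJ^{-3}$.*

*(ii) Every interpolator has $\rho(g)\ge cJ^{-3}$.*

*(iii) Every linear interpolator has $\rho(g)\ge cJ^{-2}$.*

Maxima are useful because they are monotone in the scale. Their changes over $J$ scales add up to at most $r$, so a typical change is at most of order $r/J$. Combining the scales gains a further factor $\sqrt J$. The terms $A^\pm$ remove the bias that clipping would cause.

Next, we allow many losses. Suppose each $y_t$, $1\le t\le N$, is lost independently with probability $p_t\le q<1$, and choose
$$J=\max\big(1,\lfloor\tfrac14\log_2\min(1/q,N)\rfloor\big),\qquad w=2^J.\tag{4}$$
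Put $\hat y_t=g_t$ if $w\le t\le N-w$ and all the inputs of $g_t$ are received. Otherwise put $\hat y_t=0$. From the received samples we can compute
$$\hat m=\frac1N\sum_{t=1}^N\Big[\hat y_t+\frac{1-Z_t}{1-p_t}\,(y_t-\hat y_t)\Big].\tag{5}$$
This is augmented inverse probability weighting [17] in leave-one-out form [18].

**Proposition 3.4.** *For every deterministic $(w,r)$-bounded string,*
$$\mathbb E[\hat m]=\langle y\rangle_N,\qquad \operatorname{Var}(\hat m)\le\frac{C}{1-q}\cdot\frac{qr^2}{NJ^3}.$$

The losses thus act like extra noise with variance at most of order $qr^2/J^3$ per sample. Next, we build a test from this estimate and show that no test tolerates more loss.

## 4. SEQUENTIAL TEST

A sequential test consists of a stopping time $T$ for $\tilde Y$ and a decision $D\in\{0,1\}$ made at time $T$, possibly with randomization. For a given signal, its error is $P_{FA}=\mathbb P[D=1]$ under $\mathcal H_0$ and $P_{MD}=\mathbb P[D=0]$ under $\mathcal H_1$.

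A family $(T_M,D_M)_{M\ge1}$ is *consistent* if the following hold for every signal that satisfies one of the hypotheses and the assumption in force:

- each $T_M$ is almost surely finite;
- the error tends to $0$ as $M\to\infty$.

These are the two conclusions of [3, Theorem 4.2]. Their attainability is governed by the series
$$\Lambda=\sum_{n\ge1}\frac{\log^3(e/p_n)}{n^2\,p_n\,\epsilon_n^2}.$$

For $k\ge1$, set
$$q_k=p_{2^k},\qquad b_k=\frac{\log^3(e/q_k)}{2^kq_k\,\epsilon_{2^k}^2},\qquad a_k=\min(1,b_k).$$
Let $\hat m_k$ be the estimate (5) for the block $(Y_n)_{n\in\mathcal B_k}$, with $N=2^k$, $q=q_k$ and $r=r_k=2^k\epsilon_{2^k}+2^{k/2}$. Write $J_k,w_k$ for the corresponding values in (4). Our test stops at $T_M=2^{M+1}$ and decides
$$D_M=\mathbf 1\{|\hat\mu_M-\xi_0|>\tau\},\qquad \hat\mu_M=\frac{\sum_{k=1}^M a_k\hat m_k}{\sum_{k=1}^M a_k}.\tag{6}$$

The next proposition describes the obstruction that every test faces.

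**Proposition 4.1.** *Suppose $\Lambda<\infty$, and let $\Delta\in\mathbb R$ and $\eta>0$. There exist $n_0$ and a process $U$, independent of $(X,Z)$, with the following properties.*

*(i) $U_n=0$ for $0\le n\le n_0$, $|U_n|\le\eta n$ for all $n$, and $U_n=o(n\epsilon_n)$.*

*(ii) The signals $\Xi^0_n=\xi_0+U_n-U_{n-1}$ and $\Xi^1_n=\Xi^0_n+\Delta$ produce laws of $(\tilde Y_n)_{n>n_0}$ within total variation distance $\eta$.*

The empirical means of these two signals stay within $\eta$ of $\xi_0$ and $\xi_0+\Delta$ for all $N\ge1$. Widening the gap between the hypotheses, or confining the means to narrow bands, therefore does not remove the obstruction. We can now state the main theorem.

**Theorem 4.2.** *Under Assumption 3.1, a consistent family of tests exists if and only if $\Lambda=\infty$. More precisely:*

*(i) If $\Lambda=\infty$, then $\hat\mu_M\to\Xi_\infty$ almost surely, and the family (6) is consistent.*

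*(ii) If $\Lambda<\infty$, there are $c_0>0$ and two signals, one under each hypothesis, such that every test that stops almost surely under both has $P_{FA}+P_{MD}\ge c_0$. These signals are independent of the noise and satisfy Assumptions 3.1 and 3.2. For any $\eta\in(0,1)$, one can take $c_0=1-\eta$ if $N_0$ is large enough.*

The stopping times in (6) are deterministic, so data-dependent stopping does not change the threshold. Under a regularity condition on the losses, the criterion also holds when the empirical mean need not converge.

**Theorem 4.3.** *Suppose in addition that $np_n$ is eventually non-decreasing. Under Assumption 3.2, a consistent family of tests exists if and only if $\sum_n\log^3(e/p_n)/(n^2p_n)=\infty$.*

## 5. EXAMPLES AND DISCUSSION

We evaluate the criterion for two loss models and then compare with SeqRDT.

### 5.1. Vanishing loss probability

Let $\epsilon_n\equiv1$ and, for large $n$, let $p_n=(\log n)^\gamma/n$ with $\gamma\ge0$. The terms of $\Lambda$ are of order $(\log n)^{3-\gamma}/n$. Under either assumption, consistent testing is therefore possible exactly when $\gamma\le4$. At the critical value, the expected number of losses among the first $N$ samples is of order $\log^5N$.

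### 5.2. Constant loss probability

Let $p_n\equiv p$. However small $p$ is, no family is consistent under Assumption 3.2, or under Assumption 3.1 with $\epsilon_n\equiv1$. A rate of convergence restores consistency exactly when $\sum(n\epsilon_n)^{-2}=\infty$. For $\epsilon_n$ of order $n^{-1/2}(\log n)^\beta$, this means $\beta\le1/2$.

### 5.3. Comparison

In the setting of Section 5.1 with $\gamma>0$, run SeqRDT on the mean of the received samples, after a buffer of $M$ time slots. Take $\Xi_n=\xi_0+U_n-U_{n-1}$, where $U_n=(-1)^nn/\log\log n$ beyond a large index and $U_n=0$ before it. This signal satisfies $\mathcal H_0$ and both assumptions.

The lost sum $\sum_{n\le N}Z_n(U_n-U_{n-1})$ has independent terms of size $O(N)$. Its variance is at least $cN^2(\log N)^\gamma/(\log\log N)^2$ for large $N$. By the Berry–Esseen theorem, it falls in any given interval of length $O(N)$ with probability tending to $0$. The received mean therefore tends to infinity in absolute value, in probability. The thresholds of SeqRDT are bounded, so it rejects at its first look with probability tending to $1$.

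**Table 1.** Loss probability $p_n=(\log n)^\gamma/n$, with no rate of convergence assumed.

| | $0<\gamma\le4$ | $\gamma>4$ |
|---|---|---|
| SeqRDT on received samples | $P_{FA}\to1$ for some signal | $P_{FA}\to1$ for some signal |
| Does a consistent family exist? | Yes | No |

## 6. CONCLUSION AND FUTURE WORK

We found exactly when the consistency guarantee of SeqRDT can be retained under independent losses with known, non-increasing probabilities. The threshold is set by the $1/\log^3w$ interpolation rate for increments of bounded sequences, which only nonlinear interpolators attain. The sharp constant in this rate, the optimal sample size at prescribed error levels, and the case of dependent losses remain open.

## APPENDIX: PROOFS

### A. Proof of Proposition 3.3

**Part (i).** By scaling, take $r=1$, so that $\kappa=12/J$. Split $[w,N-w]$ into at most $N/w$ intervals of at most $w$ points. The errors on one such interval involve at most $3w$ consecutive values of $u$. After adding a constant, these values lie in $[0,1]$. Extend them to a $[0,1]$-valued sequence of period $4w=2^{J+2}$.

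It then suffices to prove $\|y-g\|_2^2\le CJ^{-3}$ for such a periodic sequence. Here norms and averages refer to a uniform position $t$ in one period.

*Step 1: a pointwise bound.* The definitions give
$$R_{j+1}(t)-R_j(t)=\Gamma_j(t+2^j)^+,\qquad L_{j+1}(t)-L_j(t)=\Gamma_j(t-2^j)^- .$$
Put
$$f_j^\pm=\psi(\Gamma_j^\pm),\qquad h_j^\pm(t)=f_j^\pm(t)-f_j^\pm(t\pm2^j),\qquad F^\pm=\sum_{j<J}h_j^\pm,$$
and let $F=|F^+|+|F^-|$. Then $\sum_{j<J}f_j^\pm=A^\pm+F^\pm$. Since $\psi(x)\le x$ for $x\ge0$, telescoping gives $A^\pm\le1$. Hence
$$\Psi_t(y_t)=F^+(t)-F^-(t),\qquad \sum_{j<J}\psi(|\Gamma_j(t)|)\le2+F(t).$$

Suppose $F(t)\le1$. Then at most $6/\kappa=J/2$ indices $j$ have $|\Gamma_j(t)|>\kappa/2$. The non-decreasing function $\Psi_t$ therefore has slope at least $J/2$ within distance $\kappa/2$ of $y_t$, and so
$$|\Psi_t(x)-\Psi_t(y_t)|\ge\min\big(J|x-y_t|/2,\ 3\big)\quad\text{for all }x.$$
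Since $y_t\in[-1,1]$, minimality gives $|\Psi_t(g_t)|\le|\Psi_t(y_t)|\le F(t)$. At $x=g_t$, the left side of the display is thus at most $2F(t)<3$. It follows that $|g_t-y_t|\le4F(t)/J$.

If $F(t)>1$, we use $|g_t-y_t|\le2$. In both cases,
$$(g_t-y_t)^2\le16F(t)^2/J^2+4F(t)^6.\tag{7}$$
It remains to prove $\|F^\pm\|_6\le CJ^{-1/2}$. Fix a sign and write $f_j,h_j$ for $f_j^\pm,h_j^\pm$. Note that $0\le f_j\le\kappa$ and $|h_j|\le\kappa$.

*Step 2: sliding maxima vary slowly.* Let $\nu(n)$ be the average of $\max(u_t,\dots,u_{t+n-1})$. The difference $\delta(n)=\nu(n+1)-\nu(n)$ is the average of
$$\big(u_t-\max(u_{t+1},\dots,u_{t+n})\big)^+ .$$
Thus $\delta$ is non-negative and non-increasing, and $\sum_n\delta(n)\le1$. By Cauchy condensation, the numbers $d_j=2^j\delta(2^j)$ satisfy $\sum_jd_j\le2$.

The identity $|x-x'|=2\max(x,x')-x-x'$ gives $\|R_j(\cdot+1)-R_j\|_1=2\delta(2^j)$. The maps $x\mapsto\psi(x^\pm)$ are 1-Lipschitz, so
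$$\|h_j(\cdot+1)-h_j\|_1\le8\cdot2^{-j}d_j.\tag{8}$$

*Step 3: martingale decomposition.* Let $E_k$ denote averaging over the dyadic intervals of length $2^k$. Put $\Pi_k=E_{k-1}-E_k$ for $1\le k\le J+2$, and $\Pi_k=0$ for other integers $k$. Each $h_j$ has average zero, so
$$\sum_{j<J}h_j=\sum_{i\in\mathbb Z}\ \sum_{j<J}\Pi_{j+i}h_j.\tag{9}$$
For fixed $i$, the inner terms are martingale differences when listed in decreasing order of $j$.

Let $i\ge1$. A sum of $h_j$ over an interval telescopes to a difference of two sums, each of at most $2^j$ values of $f_j$. Thus $|E_kh_j|\le\kappa2^{j-k}$ and $|\Pi_{j+i}h_j|\le3\kappa2^{-i}$. Consequently,
$$\sum_{j<J}\|\Pi_{j+i}h_j\|_6^2\le C4^{-i}/J .$$

Let $i\le0$. On each dyadic interval of length $2^k$, $|h_j-E_kh_j|$ is at most the total variation of $h_j$ on that interval. By (8), $\|h_j-E_kh_j\|_1\le8\cdot2^{k-j}d_j$. Hence $\|\Pi_{j+i}h_j\|_1\le12\cdot2^id_j$, while $|\Pi_{j+i}h_j|\le2\kappa$. Using $\|f\|_6^6\le\|f\|_\infty^5\|f\|_1$ and then Hölder's inequality,
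$$\sum_{j<J}\|\Pi_{j+i}h_j\|_6^2\le C\kappa^{5/3}2^{i/3}\sum_{j<J}d_j^{1/3}\le C\kappa^{5/3}2^{i/3}J^{2/3}\le C2^{i/3}/J .$$

By (2), the $i$-th inner sum in (9) has $L^6$ norm at most $C2^{-|i|/6}J^{-1/2}$. Summing over $i$ gives $\|F^\pm\|_6\le CJ^{-1/2}$, and (7) proves (i).

**Part (ii).** Attach independent variables $G_I$ with density $\phi$ to the dyadic intervals of length at most $w$, and set
$$u_t=\frac12+\frac1{2(J+1)}\sum_{I\ni t}G_I\in[0,1].$$
Fix $t$, and let $t'$ be the least multiple of $w$ with $t'\ge t+w-1$. The interval $[t,t']$ is a disjoint union of at most $J+1$ of these dyadic intervals.

Let $h=(J+1)^{-3/2}/(2\pi)$, and add $2(J+1)h$ to the corresponding variables $G_I$. This adds $h$ to $u$ on $[t,t']$. It therefore adds $h$ to $y_t$ and leaves $g_t$ unchanged. By (1), the laws of $e_t=y_t-g_t$ and $e_t+h$ are within total variation distance $1/2$. Hence
$$\mathbb P[|e_t|<h/2]\le\tfrac12+\mathbb P[|e_t+h|<h/2]\le\tfrac12+\mathbb P[|e_t|\ge h/2].$$
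So $\mathbb P[|e_t|\ge h/2]\ge1/4$, and $\mathbb E\min(e_t^2,1)\ge h^2/16$ for every $t$. The reverse Fatou lemma gives $\rho(g)\ge h^2/16$.

**Part (iii).** Write $y_t-g_t=\sum_{|s|<w}\alpha_sy_{t+s}$ with $\alpha_0=1$. Put
$$P(\omega)=\sum_s\alpha_se^{\mathrm is\omega},\qquad Q(\omega)=(1-e^{-\mathrm i\omega})P(\omega).$$
For $0<|\omega|<\pi$, the sequence $u_t=(1+\cos\omega t)/2$ has mean-square error $|Q(\omega)|^2/8$. Thus $\rho(g)\ge\|Q\|_\infty^2/8$.

The trigonometric polynomial $Q$ has degree at most $w$ and vanishes at $0$. Bernstein's inequality $\|Q'\|_\infty\le w\|Q\|_\infty$ gives $|Q(\omega)|\le\|Q\|_\infty\min(1,w|\omega|)$. Therefore
$$1=\frac1{2\pi}\int_{-\pi}^{\pi}P(\omega)\,d\omega\le C\|Q\|_\infty\int_0^\pi\min(1/\omega,w)\,d\omega\le CJ\|Q\|_\infty .\qquad\blacksquare$$

### B. Proof of Proposition 3.4

Put $\zeta_t=(p_t-Z_t)/(1-p_t)$ and $e_t=y_t-\hat y_t$. Then
$$N(\hat m-\langle y\rangle_N)=\sum_t\zeta_te_t .$$
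We have $\mathbb E\zeta_t=0$, $\mathbb E|\zeta_t|\le2q$ and $\mathbb E\zeta_t^2\le q/(1-q)$. Also $|e_t|\le2r$, and $e_t$ depends only on the $Z_s$ with $0<|s-t|<w$. In particular $e_t$ is independent of $\zeta_t$, which proves unbiasedness.

There are at most $2w$ positions outside $[w,N-w]$. At any other position, an input of $g_t$ is lost with probability at most $2wq$. Proposition 3.3(i) therefore gives
$$\sum_t\mathbb Ee_t^2\le CNr^2\big(J^{-3}+wq+w/N\big).$$

If $|s-t|\ge w$, then $\zeta_t$ is independent of $(e_t,\zeta_s,e_s)$, so $\mathbb E[\zeta_te_t\zeta_se_s]=0$. There are at most $2wN$ remaining ordered pairs $s\ne t$, and each contributes at most $16r^2q^2$. Hence
$$N^2\operatorname{Var}(\hat m)\le\frac{CNqr^2}{1-q}\big(J^{-3}+wq+w/N\big).$$
By (4), $w^4\le16\min(1/q,N)$. So $wq+w/N\le32w^{-3}\le CJ^{-3}$. $\blacksquare$

### C. Proof of Proposition 4.1

The sequence $\log^3(e/p_n)/(p_n\epsilon_n^2)$ is non-decreasing. The part of $\Lambda$ indexed by $\mathcal B_k$ therefore lies between $b_k/4$ and $2b_{k+1}$. Thus, in general,
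$$\Lambda=\infty\iff\sum_kb_k=\infty\iff\sum_ka_k=\infty.\tag{10}$$

*The signal.* Since $\Lambda<\infty$, we can choose positive $\theta_k\to0$ with $\sum_kb_{k+1}/\theta_k^2<\infty$. Let $\ell_k=2^{H_k}$ be the least power of two with $\ell_k\ge1/q_{k+1}$. As $b_k\to0$, we have $\ell_k/2^k\to0$. Take $k_0$ so large that $\ell_k\le2^k$ and $\theta_k\le\eta$ for all $k\ge k_0$, and put $n_0=2^{k_0}$.

For $k\ge k_0$, let $\mathcal D_k$ be the family of dyadic subintervals of $\mathcal B_k$ of length at most $\ell_k$. Take independent variables $G_I$ with density $\phi$, independent of $(X,Z)$. Set $U_n=0$ for $n\le n_0$, and for $n\in\mathcal B_k$ set
$$U_n=\sigma_k\sum_{I\in\mathcal D_k,\ I\ni n}G_I,\qquad \sigma_k=\frac{\theta_k2^k\epsilon_{2^{k+1}}}{H_k+1}.$$
The sum has $H_k+1$ terms, so $|U_n|\le\theta_kn\epsilon_n$. This proves (i).

*Hiding the change of mean.* Define $V_{n_0}=0$ and $V_n=(V_{n-1}+1)(1-Z_n)$ for $n>n_0$. At every received index, $V_n-V_{n-1}=1$. After time $n_0$, the received data for $\Xi^1$ are thus exactly those for $\Xi^0$ with $U$ replaced by $U+\Delta V$. It suffices to compare the laws of $U$ and $U+\Delta V$ given $Z$.

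For $I\in\mathcal D_k$, put $c_I=V_{\min I}$ if $|I|=\ell_k$. Otherwise put $c_I=V_{\min I}-V_{\min I'}$, where $I'$ is the dyadic parent of $I$. Telescoping gives $V_n=\sum_{I\ni n}c_I$. Replacing $U$ by $U+\Delta V$ therefore amounts to shifting each $G_I$ by $h_I=\Delta c_I/\sigma_k$, which is a function of $Z$ alone.

*The size of the shift.* Let $s\in\mathcal B_k$, so that $1/p_s\le\ell_k$. Since $(p_n)$ is non-increasing, $\mathbb P[V_s\ge m]\le(1-p_s)^m$. Hence $\mathbb EV_s^2\le2/p_s^2$.

If there is no loss in $(s,s+m]$, then $V_{s+m}-V_s=m$. A loss occurs there with probability at most $mp_s$, independently of $V_s$, and in that case $(V_{s+m}-V_s)^2\le m^2+V_s^2$. So for $m\le\ell_k$,
$$\mathbb E(V_{s+m}-V_s)^2\le m^2+2m/p_s\le3m\ell_k .$$

These two bounds give $\mathbb Ec_I^2\le3|I|\ell_k$ for every $I\in\mathcal D_k$. Each of the $H_k+1$ levels of $\mathcal D_k$ has total length $2^k$. Using $\ell_k\le2/q_{k+1}$, we obtain
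$$\mathbb E\sum_Ih_I^2\le3\Delta^2\sum_{k\ge k_0}\frac{(H_k+1)^3\,\ell_k}{\theta_k^2\,2^k\,\epsilon_{2^{k+1}}^2}\le C\Delta^2\sum_{k\ge k_0}\frac{b_{k+1}}{\theta_k^2}.$$
Apply (1) conditionally on $Z$, and then Jensen's inequality:
$$d_{TV}\big((Z,U),(Z,U+\Delta V)\big)\le\frac\pi2\Big(\mathbb E\sum_Ih_I^2\Big)^{1/2}.$$
The right side is at most $\eta$ for large $k_0$. Adding the independent noise and erasing samples cannot increase the distance, which proves (ii). $\blacksquare$

### D. Proof of Theorem 4.2

**Part (i).** Here constants may depend on $p_1$. Fix a realization of $(\Xi,X)$ for which Assumption 3.1 holds, $\langle X\rangle_N\to0$, and $|X_n|\le\log n$ for all large $n$. Almost every realization qualifies, and only $Z$ remains random.

A sum of at most $3w_k$ consecutive $Y_n$ in $\mathcal B_k$ has absolute value at most
$$3w_k\big(|\Xi_\infty|+\log2^{k+1}\big)+o(2^k\epsilon_{2^k}).$$
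Since $w_k\le2^{1+k/4}$, the block is $(w_k,r_k)$-bounded for all large $k$. By Proposition 3.4, $\hat m_k$ then has mean
$$m_k=2\langle Y\rangle_{2^{k+1}}-\langle Y\rangle_{2^k},$$
which tends to $\Xi_\infty$. Its variance satisfies
$$\operatorname{Var}(\hat m_k)\le C\Big(\frac{2^kq_k\epsilon_{2^k}^2}{J_k^3}+1\Big)\le\frac C{a_k}.\tag{11}$$
For the last inequality, note that $J_k\ge c\log(e/q_k)$ if $q_k\ge2^{-k}$, and that otherwise the bracket is at most $2$.

The $\hat m_k$ are independent, since they use disjoint blocks. Let $\Sigma_k=a_1+\dots+a_k$. Then $\Sigma_k\to\infty$ by (10), and $\sum_ka_k/\Sigma_k^2<\infty$ by telescoping. By (11) and Kolmogorov's convergence theorem, $\sum_ka_k(\hat m_k-m_k)/\Sigma_k$ converges almost surely. Kronecker's lemma and $m_k\to\Xi_\infty$ now give $\hat\mu_M\to\Xi_\infty$.

Almost surely, $|\Xi_\infty-\xi_0|<\tau$ under $\mathcal H_0$ and $|\Xi_\infty-\xi_0|>\tau$ under $\mathcal H_1$. So $D_M$ is almost surely correct for all large $M$, and the family is consistent.

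**Part (ii).** We may assume $\eta<\min(1,\tau)$. Apply Proposition 4.1 with $\Delta=2\tau$. For every $N_0$, the signal $\Xi^0$ satisfies $\mathcal H_0$, the signal $\Xi^1$ satisfies $\mathcal H_1$, and both satisfy the two assumptions.

Under either signal, the data up to time $n_0$ are independent of the later data. The two laws of the first part are mutually absolutely continuous, so their overlap $1-d_{TV}$ is positive. The two laws of the second part have overlap at least $1-\eta$. The overlap of product laws is at least the product of the overlaps. The laws of the whole received sequence thus have an overlap $c_0>0$, and every almost surely terminating test has $P_{FA}+P_{MD}\ge c_0$.

For the last claim, replace $\Xi^1$ by $\Xi^0_n+\Delta\mathbf 1\{n>n_0\}$. Its empirical mean exceeds $\xi_0$ by at least $2\tau(1-n_0/N)-\eta$, so it satisfies $\mathcal H_1$ when $N_0$ is large. It satisfies Assumption 3.1 because $\Lambda<\infty$ forces $N\epsilon_N\to\infty$, and it clearly satisfies Assumption 3.2. The first parts now have the same law, so the overlap is at least $1-\eta$. $\blacksquare$

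### E. Proof of Theorem 4.3

Take $\epsilon_n\equiv1$. Necessity follows from Theorem 4.2(ii). For sufficiency, suppose $\Lambda=\infty$, which forces $p_n\to0$. By subtracting $\xi_0$ from the data, we may assume $\xi_0=0$. Constants may depend on $p_1$ and $\tau$.

For large $k$, the sequence $2^kq_k$ is non-decreasing, so
$$\frac{b_{k+1}}{b_k}\le\Big(\frac{\log(2e/q_k)}{\log(e/q_k)}\Big)^3\longrightarrow1 .$$
In particular, $a_{k+1}\le2a_k$ for large $k$.

*The test.* Given $M$, choose $K>M$ with $\Sigma=\sum_{k=M}^Ka_k\ge M2^M$, and stop at time $2^{K+1}$. Compute $\hat m_k$ as before, but with $r_k=4\tau2^k$, and put
$$\hat\mu=\Sigma^{-1}\sum_{k=M}^Ka_k\hat m_k .$$
Call each of the following a *burst*:

- an index $n\le2^{K+1}$ with $|Y_n|>2\tau\max(n,2^M)$;
- an interval of at most $3w_k$ indices in some $\mathcal B_k$, $M\le k\le K$, on which $|\sum Y_n|>r_k$.

Decide $\mathcal H_1$ if some burst is received in full or if $|\hat\mu|>\tau$. Otherwise decide $\mathcal H_0$.

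Fix a realization of $Y$ whose empirical mean obeys the limit in Assumption 3.2. Almost every realization does, by the strong law for $X$. By dominated convergence, it suffices to show that the conditional error probability tends to $0$.

*Bursts.* Under $\mathcal H_0$, we have $|\sum_{i\le n}Y_i|\le\tau n$ for all large $n$. So there is no burst when $M$ is large.

Under $\mathcal H_1$, any given burst is received in full with probability tending to $1$, uniformly over bursts. For the first kind, $|Y_n|>2\tau2^M$ forces $n\to\infty$ as $M\to\infty$, so $p_n\to0$. For the second kind, the probability of a loss is at most $3w_kq_k\le6q_M^{3/4}$. It remains to consider the values of $M$ with no burst.

*No burst.* Every block used is then $(w_k,r_k)$-bounded. As in (11), $\operatorname{Var}(\hat m_k)\le C/a_k$, so $\operatorname{Var}(\hat\mu)\le C/\Sigma\to0$. With $x_k=\langle Y\rangle_{2^k}$,
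$$\mathbb E\hat\mu=-\frac{a_M}{\Sigma}x_M+\sum_{k=M+1}^{K}\frac{2a_{k-1}-a_k}{\Sigma}\,x_k+\frac{2a_K}{\Sigma}\,x_{K+1}.$$
The first term tends to $0$, because the absence of bursts gives $|x_M|\le2\tau2^M$. For large $M$, the other coefficients are non-negative and sum to $1+a_M/\Sigma\to1$. Under $\mathcal H_0$, this yields $|\mathbb E\hat\mu|\le\tau^-+o(1)$.

Under $\mathcal H_1$, suppose $\langle Y\rangle_{n-1}$ and $\langle Y\rangle_n$ had opposite signs for some $2^M<n\le2^{K+1}$. For large $M$ we would then have
$$|Y_n|\ge(\tau^+-o(1))(2n-1)>2\tau n,$$
which is a burst. So $x_M,\dots,x_{K+1}$ all have the same sign, and $|\mathbb E\hat\mu|\ge\tau^+-o(1)$.

Under both hypotheses, Chebyshev's inequality shows that the conditional error probability tends to $0$. $\blacksquare$
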